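# Does Competition Break UCB in Online Influence Maximization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online competitive influence maximization (OCIM), a follower repeatedly seeds a network against a competitor while learning the edge probabilities. Raising a probability can lower the follower's spread, so upper confidence bounds are not optimistic. The known prior-free algorithm with $\sqrt T$ regret therefore calls an oracle that optimizes seeds and probabilities jointly. We ask what happens if one runs the ordinary CUCB algorithm anyway, and show that the feedback decides the answer. If the follower observes the attempted edges and all edges from active nodes into its own adopters, as it does in the original OCIM model, CUCB achieves $\tilde O(\sqrt T)$ regret with a standard oracle. In each of the other feedback models we classify, its guarantee falls to exactly one half of the optimum, for both exact and greedy oracles. A two-sided variant recovers the full guarantee from attempted edges alone. We also prove that the joint problem is NP-hard to approximate within $n^{1-\epsilon}$, which answers an open question of Zuo et al. in the negative.

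## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a network (Kempe et al., 2003). When the edge probabilities are unknown, the usual learning algorithm is CUCB (Chen et al., 2016; Wang and Chen, 2017), which passes an upper confidence bound for each edge to an offline oracle. Its analysis rests on monotonicity: overestimating the edges overestimates every seed set.

Zuo et al. (2022) introduced OCIM, in which the learner's item $A$ competes with an item $B$. They showed that monotonicity fails, since a stronger edge may help $B$, and concluded that UCB algorithms cannot be applied directly. Each of their three alternatives has a cost. OCIM-TS needs a prior, OCIM-ETC has regret of order $T^{2/3}$, and OCIM-OFU needs an oracle for the best *pair* of a seed set and a plausible probability vector. They left the approximability of this joint problem open.

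The failure of monotonicity invalidates the usual proof for CUCB, but it does not exhibit an instance on which CUCB performs badly. We ask: *does CUCB actually fail under competition, and if so, when and by how much?*

**Table 1: Prior-free guarantees.** Each row has $\tilde O(\sqrt T)$ regret against the stated fraction of the optimum.

| Algorithm | Offline problem | Feedback | Exact oracle | Greedy oracle |
|---|---|---|---|---|
| OCIM-OFU (Zuo et al.) | Inapproximable (Thm. 5.1) | Full | $1$ | — |
| CUCB (Thm. 4.1) | Standard | Inbound-complete, e.g., full | $1$ | $1-1/e$ |
| CUCB (Thms. 4.2, 4.3) | Standard | Not inbound-complete | Exactly $1/2$ | Exactly $1/2$ |
| OCIM-ULCB (Thm. 5.2) | Submodular | Attempts only | $1$ | $1-1/e$ |

**Our Contributions.** We first show that a weaker form of monotonicity survives competition: in the original model, adding edges that the follower *did not observe* cannot hurt any seed set. As a result, unmodified CUCB has the $O(\tilde C\sqrt{mKT\ln T})$ regret of OCIM-OFU, with neither a prior nor a joint oracle. Here $m$ is the number of edges, $\tilde C$ is the largest number of nodes reachable from one node, and $K\le m$ is the largest number of edges observed in a round. KL confidence intervals give $O(\tilde C\sqrt{mkT}\ln(mT))$, which replaces $K$ by the seed budget.

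We then determine which observations this result needs. Full feedback includes edges into nodes that are already active, although the cascade never tries them. There are four types of such edges, and hence sixteen feedback models. CUCB keeps its guarantee in four of them and has worst-case ratio exactly $1/2$ in the other twelve. Our algorithm OCIM-ULCB keeps the full guarantee in all sixteen.

Finally, we prove that the joint problem is $n^{1-\epsilon}$-inapproximable on $n$-node graphs, even with one seed, constant depth and polynomially narrow intervals. The paper is theoretical. We explain the main ideas in the text and give complete proofs in the Appendix.

**Related Work.** The closest work is Zuo et al. (2022). Their proof of triggering probability modulated (TPM) smoothness, built on the edge coupling of Li et al. (2020), already distinguishes edges triggered by $A$ from edges triggered by $B$, and then merges the two contributions. Our starting point is that the harmful contribution is observed whichever action is played.

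For single-item diffusion, Wen et al. (2017), Perrault et al. (2020) and Liu et al. (2022) give refined regret bounds with edge-level feedback, and Zhang et al. (2022) treat node-level feedback. The general framework of Liu et al. (2024) dispenses with monotonicity but again uses a joint oracle. We use the KL intervals of Garivier and Cappé (2011), and we replace triggering probabilities by indicators as in Liu et al. (2023). Lemma B.1 is a form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2021).

On the offline side, Bharathi et al. (2007) and Budak et al. (2011) prove submodularity for followers, and the latter also cover a follower whose attempts always succeed. Chen and Zhang (2019) prove submodularity for the strongest item in their One-Shot model. The submodularity in Theorem 5.2 is an edge-level analogue of these facts. Strong inapproximability is known for worst-case influence over intervals (He and Kempe, 2016) and for election manipulation by edge changes (Castiglioni et al., 2021). Our problem is a best-case one with freely chosen seeds, and without a competitor it has a constant-factor approximation.

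## 2 Problem Formulation

### 2.1 Competitive Cascades

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and edge probabilities $\mu\in[0,1]^E$ shared by both items. The seeds $S$ of $A$ and $S_B$ of $B$ become active at step $0$. A node activated at step $i$ attempts each edge $e$ to a node that is still inactive after step $i$. The attempt succeeds independently with probability $\mu_e$, and a success activates the head at step $i+1$ with the item of the tail.

Simultaneous successes and shared seeds are resolved by a fixed rule. Under *dominance*, one designated item wins. Under the *proportional* rule, a uniformly random successful attempt wins, and a fair coin decides a shared seed. All our results hold for both dominance rules and for the proportional rule.

We draw the randomness in advance. Let $L\subseteq E$ be the set of live edges. Give each node a fair coin and a uniformly random order on its in-edges; under the proportional rule, the first successful edge wins (Chen et al., 2011). Let $\Gamma(S,L)$ be the set of nodes that adopt $A$, and let $r_S(\mu)=\mathbb E|\Gamma(S,L)|$. The notation suppresses $S_B$, the orders and the coins.

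Let $\tilde C$ be the largest number of nodes reachable from one node, including itself. Any $k$ seeds reach at most $R=\min\{n,k\tilde C\}$ nodes.

### 2.2 Feedback and Regret

Let $\tau(v)$ be the activation step of $v$, with $\tau(v)=\infty$ if $v$ stays inactive. An edge $(u,v)$ with an active tail is *attempted* if $\tau(u)<\tau(v)$, and *wasted* otherwise. A wasted edge has type $XY$ if $u$ adopts $X$ and $v$ adopts $Y$.

A **feedback model** is a set $W\subseteq\{AA,AB,BA,BB\}$. The follower observes the states of the attempted edges and of the wasted edges with type in $W$. Zuo et al. use *full feedback*, where $W$ contains all four types. We call $W$ **inbound-complete** if $\{AA,BA\}\subseteq W$. In that case every edge from an active node into an adopter of $A$ is observed.

In round $t$, the competitor announces $S_B^{(t)}$, which may depend on $\mu$ and on all earlier rounds. The follower chooses $S_t$ with $|S_t|\le k$, and a fresh cascade runs. At most $K$ edges are observed per round. With rewards evaluated against the current competitor, the $\gamma$-regret over $T\ge2$ rounds is

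$$
\mathrm{Reg}_\gamma(T)=\mathbb E\sum_{t=1}^T\Big(\gamma\max_{|S|\le k}r_S(\mu)-r_{S_t}(\mu)\Big).
$$

A *standard $(\alpha,\beta)$-oracle* takes $S_B$ and a vector $\nu$. With probability at least $\beta$, it returns an $\alpha$-approximate maximizer of $r_S(\nu)$ over $|S|\le k$. The frequentist regret of Zuo et al. corresponds to $\gamma=\alpha\beta$. The *greedy oracle* adds a node of largest marginal gain $k$ times.

## 3 Properties of Competitive Cascades

### 3.1 Monotonicity in Unobserved Edges

A *route* to $v$ is a walk ending at $v$, possibly of length zero, labeled with an item. It is *available* if its edges are live and it starts at a seed of that item.

**Lemma 3.1.** *Fix the orders and coins. The routes to each node can be totally ordered, independently of the seeds and of $L$, so that:*

1. *Appending the same edge to two routes preserves their order.*
2. *A node is activated if and only if some route to it is available. Its step and item are the length and label of its best available route.*
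3. *Every edge of a best available route is attempted, and every node on it adopts its label.*

Thus $v\in\Gamma(S,L)$ exactly when some available $A$-route to $v$ beats all available $B$-routes. It follows that

$$
\Gamma(S,L)=\bigcup_{s\in S}\Gamma(\{s\},L), \tag{1}
$$

which recovers the known fact that $r_S(\mu)$ is monotone and submodular in $S$.

The next theorem compares a played action $S'$ with an arbitrary alternative $S$.

**Theorem 3.2.** *Let $O$ be the set of edges observed when $S'$ is played on $L$. Let $\tilde L\supseteq L$ satisfy $\tilde L\cap O=L\cap O$. Then, for every $S$:*

- *(a) $\Gamma(S',\tilde L)=\Gamma(S',L)$;*
- *(b) $\Gamma(S,L)\subseteq\Gamma(S\cup S',\tilde L)$;*
- *(c) $\Gamma(S,L)\subseteq\Gamma(S,\tilde L)$, if $W$ is inbound-complete or $S_B=\emptyset$.*

The added edges can hurt $S$ only by giving $B$ a better route. Such a route went untried only because $S'$ got there first. Hence $S'$ already wins every node that $S$ loses. Moreover, the first added edge of the route points into an adopter of $A$, so inbound-complete feedback would have revealed it.

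### 3.2 Approximate Optimism

Let $c_e=[\underline\mu_e,\bar\mu_e]\subseteq[0,1]$ be intervals containing $\mu_e$, with lengths $|c_e|$. Put

$$
d(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2,\qquad d_e=\max_{x,y\in c_e}d(x,y).
$$

Let $o_e(S')$ be the probability under $\mu$ that $e$ is observed when $S'$ is played. Define

$$
\mathrm{err}(S')=\min\Big\{\tilde C\sum_e o_e(S')|c_e|,\ \Big(8R\tilde C\sum_e o_e(S')d_e\Big)^{1/2}\Big\}.
$$

**Theorem 3.3.** *For all $S,S'$ of size at most $k$:*

- *(a) $r_{S'}(\bar\mu)\le r_{S'}(\mu)+\mathrm{err}(S')$;*
- *(b) $r_S(\mu)\le r_{S\cup S'}(\bar\mu)+\mathrm{err}(S')$;*
- *(c) $r_S(\mu)\le r_S(\bar\mu)+\mathrm{err}(S')$, if $W$ is inbound-complete or $S_B=\emptyset$.*

TPM smoothness bounds the error for $S$ through the edges that $S$ triggers, which the learner may never see. Part (c) bounds the underestimation of *every* $S$ through the edges observed under the action actually played. For the proof, we draw the observed edges from $\mu$ and the others from $\bar\mu$. Theorem 3.2 applies to this hybrid graph, and its law is close to that of a graph drawn entirely from $\bar\mu$.

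## 4 Upper Confidence Bound Approach

Let $T_e$ be the number of past observations of $e$, and let $\hat\mu_e$ be their mean. Set $c_e=[0,1]$ when $T_e=0$. Otherwise, in round $t$, use one of two families:

$$
\begin{aligned}
\text{Hoeffding:}\quad &c_e=\{x\in[0,1]:|x-\hat\mu_e|\le\sqrt{3\ln t/(2T_e)}\},\\
\text{KL:}\quad &c_e=\{x\in[0,1]:T_e\,\mathrm{kl}(\hat\mu_e,x)\le\lambda\},\qquad\lambda=\ln(2mT^2).
\end{aligned}
$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy. With the first family, Algorithm 1 is the usual CUCB.

> **Algorithm 1: CUCB with a standard oracle $\mathcal O$**
>
> For $t=1,\dots,T$:
> 1. Receive $S_B^{(t)}$ and compute the intervals $c_e=[\underline\mu_e,\bar\mu_e]$.
> 2. Play $S_t=\mathcal O(S_B^{(t)},\bar\mu)$.
> 3. Update $T_e$ and $\hat\mu_e$ for each observed edge.

We state all bounds in terms of

$$
\Phi(T)=\begin{cases}5\tilde C\sqrt{mKT\ln T}+5mR&\text{for Hoeffding intervals},\\[2pt] 8\sqrt{R\tilde CmT}\,\ln(2mT^2)+R&\text{for KL intervals}.\end{cases}
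$$

Note that $\sqrt{R\tilde C}\le\min\{n,\tilde C\sqrt k\}$.

### 4.1 Inbound-Complete Feedback

**Theorem 4.1.** *If $W$ is inbound-complete, CUCB with any standard $(\alpha,\beta)$-oracle satisfies $\mathrm{Reg}_{\alpha\beta}(T)\le2\Phi(T)$.*

Under full feedback, one can therefore have no prior, a standard oracle and $\sqrt T$ regret at once. On a strongly connected graph, the KL bound is $\tilde O(n\sqrt{mT})$, compared with $\tilde O(nm\sqrt T)$ for OCIM-OFU.

The proof needs upper endpoints only on edges that can go unobserved. For their experiments on general graphs, Zuo et al. use a heuristic with lower endpoints on edges leaving $S_B$ and upper endpoints elsewhere. Full feedback always reveals the former edges. Hence that heuristic, run with unshrunk intervals, also satisfies Theorem 4.1.

### 4.2 The Other Feedback Models

**Theorem 4.2.** *For every $W$, CUCB with an exact or greedy oracle satisfies $\mathrm{Reg}_{1/2}(T)\le2\Phi(T)$. With any standard $(\alpha,\beta)$-oracle, it satisfies $\mathrm{Reg}_{\alpha\beta/(1+\alpha\beta)}(T)\le2\Phi(T)$.*

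**Theorem 4.3.** *Suppose that $W$ is not inbound-complete. For every integer $M\ge1$, there is an instance with $k=1$, one fixed competitor seed and at most $2M+12$ nodes on which CUCB, with an exact or greedy oracle, earns $M+5$ in every round while the optimum is at least $2M+5$. For every $\alpha\in(0,1]$, the ratio $\alpha/(1+\alpha)$ is likewise tight for some $(\alpha,1)$-oracle.*

In this instance, the follower overestimates an edge that would let $B$ reach a valuable node. It defends by reaching that node early. The defense prevents the edge from being tried, so the estimate is never corrected.

Consequently, CUCB with an exact oracle has sublinear regret on all instances **if and only if** $W$ is inbound-complete. Without a competitor, Theorem 3.3(c) gives the bound of Theorem 4.1 for every $W$. The factor of two is thus caused by competition and missing observations together.

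## 5 Optimistic Approach

### 5.1 Complexity of the Joint Problem

One remedy for Theorem 4.3 is to restore exact optimism. OCIM-OFU does so by solving

$$
\max_{|S|\le k}g(S),\qquad g(S)=\max_{\nu\in\prod_e c_e}r_S(\nu). \tag{2}
$$

Zuo et al. prove that solving (2) exactly is #P-hard and that $g$ is not submodular. Neither fact excludes a constant-factor approximation.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$, it is NP-hard to approximate the value of (2) within a factor $n^{1-\epsilon}$. This holds with $k=1$, on acyclic graphs whose depth depends only on $\epsilon$, and with intervals of length at most $n^{-c(\epsilon)}$ for some $c(\epsilon)>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, problem (2) has no polynomial-time $(n^{\epsilon-1},1/\mathrm{poly}(n))$-oracle.*

The exponent is optimal, since any seed outside $S_B$ gives an $n$-approximation.

The reduction is from independent set. Opening an uncertain connection lets $A$ win a vertex, but may let $B$ take its neighbors. We repeat this gadget along a tree. The difficulty is that the follower can seed anywhere, including inside a gadget, and can then use the paths intended for $B$. We make those paths long and give every tree node a deadline, so that a route can use only a few of them.

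### 5.2 OCIM-ULCB Algorithm

The problem becomes tractable again if we are more optimistic than (2). Let $h(S)$ be the expected spread of $A$ in the *two-rate cascade*, where an attempt on $e$ succeeds with probability $\bar\mu_e$ if made by $A$ and $\underline\mu_e$ if made by $B$. **OCIM-ULCB** is Algorithm 1 with step 2 replaced by an $(\alpha,\beta)$-approximate maximization of $h$ over $|S|\le k$.

**Theorem 5.2.** *The function $h$ is monotone and submodular, and $r_S(\bar\mu)\le g(S)\le h(S)$. For every $W$, including $W=\emptyset$, OCIM-ULCB satisfies $\mathrm{Reg}_{\alpha\beta}(T)\le\Phi(T)$.*

We can estimate $h$ by simulation, so greedy selection gives $\alpha=1-1/e-\epsilon$ and $\beta=1-\delta$ in time polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$ (Nemhauser et al., 1978; Kempe et al., 2003). The inapproximable function $g$ thus lies between two submodular functions, and under full feedback either one suffices for learning.

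## 6 Conclusion and Future Work

In the original OCIM model, CUCB matches the regret bound of exact optimism while avoiding an inapproximable offline problem. When either type of wasted edge into the follower's adopters is hidden, its ratio is exactly one half, and two-sided bounds remove the loss.

We do not claim that $\Phi(T)$ has the best possible dependence on the graph. It is also open here whether Theorem 3.2 has an analogue for competitive threshold models, and how well (2) can be approximated at small fixed depths.

# Appendix

## A Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** Compare two routes to the same node by the following criteria, in turn.

- The shorter route wins.
- Under dominance, the route labeled with the dominant item wins.
- Read the two walks backwards. The first two edges that differ have a common head, whose order decides.
- If the walks are equal, the coin of their starting node decides between the labels.

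Property 1 is immediate. It implies that every prefix of a best available route is the best available route to its own endpoint. The same holds for best available $B$-routes.

Both items use the same live edges, so $\tau(v)$ is the distance in $L$ from $S\cup S_B$ to $v$. We identify the item by induction on $\tau(v)$. At step $0$, the order reproduces the rule for seeds. At a later step, the best route to $v$ extends the best route to some $u$ whose attempt on $v$ succeeds at that step. These candidate routes have equal lengths and distinct last edges. By induction, each is labeled with the item of its node $u$. The order therefore selects the same item as the tie-breaking rule, which proves property 2.

Property 3 follows by applying property 2 to each prefix. ∎

**Proof of Theorem 3.2.** The graphs $L$ and $\tilde L$ agree on all edges attempted under $(S',L)$. By induction on the step, the cascades $(S',L)$ and $(S',\tilde L)$ are identical. This proves (a).

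We next record a claim.

> $(*)$ If the best available $B$-route to a node $x$ in $\tilde L$ has an edge outside $L$, then $x\in\Gamma(S',\tilde L)$.

Indeed, $x$ is active under $(S',\tilde L)$. Its best route consists of live attempted edges, and these lie in $L$. That route is therefore not the best $B$-route, so its label is $A$.

Now suppose that $v\in\Gamma(S,L)\setminus\Gamma(S,\tilde L)$. The best route $P$ to $v$ under $(S,L)$ is an $A$-route, and it remains available in $\tilde L$. Hence the best $B$-route $Q$ to $v$ in $\tilde L$ exists and beats $P$. Since $P$ beats every $B$-route in $L$, the route $Q$ has an edge outside $L$. By $(*)$, $v\in\Gamma(S',\tilde L)$. Together with (1), this proves (b).

For (c), we show that no such $v$ exists. If $S_B=\emptyset$, there is no $Q$. Otherwise, let $(u,w)$ be the first edge of $Q$ outside $L$. The part of $Q$ before this edge lies in $L$, so $u$ is active under $(S',L)$. The prefix ending with $(u,w)$ is the best $B$-route to $w$ in $\tilde L$. By $(*)$ and (a), $w\in\Gamma(S',L)$. Inbound-completeness now gives $(u,w)\in O$, which contradicts $(u,w)\in\tilde L\setminus L$. ∎

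## B Proof of Theorem 3.3

**Lemma B.1.** *Let $\mathsf P,\mathsf Q$ be laws on $\{0,1\}^j$. Let $p_i,q_i$ be their conditional probabilities that bit $i$ is one, given the preceding bits. Then*

$$
\mathrm{TV}(\mathsf P,\mathsf Q)\le\min\Big\{\mathbb E_{\mathsf P}\sum_i|p_i-q_i|,\ \Big(8\,\mathbb E_{\mathsf P}\sum_i d(p_i,q_i)\Big)^{1/2}\Big\}.
$$

**Proof.** Generate both strings from common uniform variables. The first disagreement occurs at bit $i$ with probability at most $\mathbb E_{\mathsf P}|p_i-q_i|$. This gives the first bound.

For the second, work under $\mathsf P$. Let $Z_i$ be the square root of the likelihood ratio $\mathsf Q/\mathsf P$ of the first $i$ bits, with $Z_0=1$. Write $Z_i=Z_{i-1}(1+Y_i)$, where $1+Y_i$ is the square root of the conditional ratio. (After a prefix that is null under $\mathsf Q$, choose $q_i$ arbitrarily.) Given the past, $Y_i$ has mean $-d(p_i,q_i)/2$ and second moment at most $d(p_i,q_i)$. Hence

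$$
\begin{aligned}
\mathbb E\big[(1-Z_i)^2-(1-Z_{i-1})^2\mid\text{past}\big]
&\le\big(Z_{i-1}(1-Z_{i-1})+Z_{i-1}^2\big)\,d(p_i,q_i)\\
&=Z_{i-1}\,d(p_i,q_i).
\end{aligned}
$$

Let $\sigma$ be the first $i$ with $Z_i\ge2$, or $j$ if there is none. Summing up to $\sigma$ gives $\mathbb E(1-Z_\sigma)^2\le2\,\mathbb E\sum_i d(p_i,q_i)$. Also $(1-Z_j)^+\le|1-Z_\sigma|$, since the right side is at least $1$ when $\sigma<j$. Therefore

$$
\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E(1-Z_j^2)^+\le2\,\mathbb E(1-Z_j)^+\le2\sqrt{\mathbb E(1-Z_\sigma)^2}.\qquad∎
$$

**Proof of Theorem 3.3.** Let $G_v$ be the subgraph induced by the nodes that can reach $v$ in $G$, and let $E_v$ be its edge set. No edge enters $G_v$ from outside. Thus the cascade within $G_v$ determines the item of $v$ and which edges of $E_v$ are observed. Define

$$
\delta_v=\min\Big\{\sum_{e\in E_v}o_e(S')|c_e|,\ \Big(8\sum_{e\in E_v}o_e(S')d_e\Big)^{1/2}\Big\}.
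$$

Each edge belongs to at most $\tilde C$ of the sets $E_v$. By Cauchy–Schwarz,

$$
\sum_{v\in U}\delta_v\le\mathrm{err}(S')\qquad\text{whenever }|U|\le R. \tag{3}
$$

Take independent uniform variables $\xi_e\in[0,1]$, and put $L=\{e:\xi_e\le\mu_e\}$ and $\bar L=\{e:\xi_e\le\bar\mu_e\}$. Let $O$ be the set observed under $(S',L)$, and define

$$
\tilde L=(L\cap O)\cup(\bar L\setminus O).
$$

This graph satisfies the hypotheses of Theorem 3.2. Here we use $\bar\mu_e\ge\mu_e$ only for edges that can lie outside $O$. The rest of the proof uses only $\bar\mu_e\in c_e$, which justifies the remark after Theorem 4.1.

Fix $v$, the orders and the coins. Read an edge set $F$ on $E_v$ in three phases, using a fixed order within each step or phase.

1. Run the cascade of $S'$ and $S_B$ in $G_v$, querying whether each attempted edge is in $F$.
2. Query the wasted edges with type in $W$.
3. Query the remaining edges of $E_v$.

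Each edge is queried once, and earlier answers determine the next query. The answer string therefore determines $F\cap E_v$.

For $F=\bar L$, the answer for $e$ has conditional mean $\bar\mu_e$. For $F=\tilde L$, the first two phases query exactly $O\cap E_v$ and return $\mathbf 1\{\xi_e\le\mu_e\}$, while the third returns $\mathbf 1\{\xi_e\le\bar\mu_e\}$. Each query uses a fresh $\xi_e$. So the conditional means differ only on observed edges, where they are $\mu_e$ and $\bar\mu_e$.

Apply Lemma B.1 with $\mathsf P$ the law of the answers for $\tilde L$. Averaging over the orders and coins with Jensen's inequality gives, for every seed set $X$,

$$
\big|\Pr\{v\in\Gamma(X,\tilde L)\}-\Pr\{v\in\Gamma(X,\bar L)\}\big|\le\delta_v. \tag{4}
$$

For (a), combine Theorem 3.2(a) with (4) for $X=S'$, and sum over the nodes reachable from $S'$. For (b) and (c), combine the corresponding parts of Theorem 3.2 with (4) for $X=S\cup S'$ and $X=S$, and sum over the nodes reachable from $S$. In each case there are at most $R$ such nodes and they account for the whole left side, so (3) completes the proof. ∎

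## C Proofs of Theorems 4.1 and 4.2

Let $\mathcal N_t$ be the event that $\mu_e\in c_e$ for all $e$ in round $t$. Let $\mathrm{err}_t$ be $\mathrm{err}(S_t)$, computed with the intervals and competitor of that round.

**Lemma C.1.** *For every policy and every $W$,*

$$
\sum_{t=1}^T\big(\mathbb E[\mathrm{err}_t]+R\Pr\{\neg\mathcal N_t\}\big)\le\Phi(T).
$$

**Proof.** Reveal each round as in phases 1 and 2 above, on the whole graph. The decision to observe an edge is made before its state is read. Hence the successive observations of $e$ are i.i.d. Bernoulli$(\mu_e)$.

Write $T_{e,t}$ for the count at the start of round $t$. Since $o_e(S_t)$ is the conditional probability that this count increases, every $\phi\ge0$ satisfies

$$
\mathbb E\sum_{t=1}^T\sum_e o_e(S_t)\,\phi(T_{e,t})=\mathbb E\sum_e\ \sum_{0\le j<T_{e,T+1}}\phi(j). \tag{5}
$$

*Hoeffding intervals.* Take $\phi(0)=1$ and $\phi(j)=\sqrt{6\ln T/j}$ for $j\ge1$, so that $|c_e|\le\phi(T_{e,t})$. We have $\sum_eT_{e,T+1}\le KT$. By (5) and Cauchy–Schwarz,

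$$
\sum_t\mathbb E[\mathrm{err}_t]\le\tilde C\big(m+2\sqrt{6mKT\ln T}\big).
$$

Hoeffding's inequality and a union bound over edges and counts give $\Pr\{\neg\mathcal N_t\}\le2m/t^2$. The claim follows from $2\sqrt6<5$, $\tilde C\le R$ and $1+\pi^2/3<5$.

*KL intervals.* The function $\sqrt d$ is a metric and $d\le\mathrm{kl}$. Hence $d_e\le4\lambda/T_{e,t}$ when $T_{e,t}\ge1$. Since also $d_e\le2$, we always have $d_e\le8\lambda/(T_{e,t}+1)$. By (5), Cauchy–Schwarz and $1+\ln T\le\lambda$,

$$
\sum_t\mathbb E[\mathrm{err}_t]\le\sqrt{T\cdot8R\tilde C\cdot8\lambda m(1+\ln T)}\le8\lambda\sqrt{R\tilde CmT}.
$$

For a fixed edge and count, Chernoff's bound gives failure probability at most $2e^{-\lambda}$. Thus $\Pr\{\neg\mathcal N_t\}\le2mTe^{-\lambda}=1/T$. ∎

Below, $\mathbb E_t$ conditions on the past and on $S_B^{(t)}$, and $S^*$ is optimal for $\mu$ in round $t$. A round in which $\mathcal N_t$ fails contributes at most $R$ to the regret.

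**Proof of Theorem 4.1.** On $\mathcal N_t$, apply Theorem 3.3(c) with $S'=S_t$, then the oracle guarantee, and then Theorem 3.3(a):

$$
\begin{aligned}
\alpha\beta\,r_{S^*}(\mu)&\le\alpha\beta\,r_{S^*}(\bar\mu)+\mathbb E_t[\mathrm{err}_t]\\
&\le\mathbb E_t[r_{S_t}(\bar\mu)+\mathrm{err}_t]\\
&\le\mathbb E_t[r_{S_t}(\mu)+2\,\mathrm{err}_t].
\end{aligned}
$$

Sum over $t$ and use Lemma C.1. ∎

**Proof of Theorem 4.2.** Write $f(S)=r_S(\bar\mu)$. We first show that

$$
\kappa\,\mathbb E_t f(S^*\cup S_t)\le\mathbb E_t f(S_t), \tag{6}
$$

where $\kappa$ is the ratio claimed for the oracle.

For an $(\alpha,\beta)$-oracle, we have $f(S^*\cup S_t)\le f(S^*)+f(S_t)$ and $\alpha\beta f(S^*)\le\mathbb E_tf(S_t)$. These give (6) with $\kappa=\alpha\beta/(1+\alpha\beta)$, which is $1/2$ for an exact oracle.

For the greedy oracle, submodularity bounds the marginal gain of any node at $S_t$ by each of the $k$ greedy gains, and hence by $f(S_t)/k$. So $f(S^*\cup S_t)\le2f(S_t)$, which is (6) with $\kappa=1/2$.

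On $\mathcal N_t$, Theorem 3.3(b), inequality (6) and Theorem 3.3(a) give

$$
\kappa\,r_{S^*}(\mu)\le\mathbb E_t[f(S_t)+\mathrm{err}_t]\le\mathbb E_t[r_{S_t}(\mu)+2\,\mathrm{err}_t].
$$

Lemma C.1 completes the proof. ∎

The greedy gains may also be estimated by simulation. Suppose that, with probability $1-\delta$, every selected gain is within $\eta$ of the largest. Then $\mathbb E_tf(S^*\cup S_t)\le2\mathbb E_tf(S_t)+k\eta+n\delta$. Taking $\eta=1/(kT)$ and $\delta=1/(nT)$ adds at most $1$ to the regret and takes time polynomial in $n$ and $T$.

## D Proof of Theorem 4.3

Let $S_B=\{b\}$ and $k=1$, so that the greedy oracle is exact. The graph contains the paths

$$
b\to p\to w\to y,\qquad s\to s_1\to s_2\to s_3\to y,\qquad z\to y.
$$

The nodes $y$ and $s$ each point to $M$ private leaves, and $z$ points to two private leaves. If $AA\notin W$, add the edge $z\to w$. Otherwise $BA\notin W$, and we give $z$ a third private leaf. Every edge has probability $1$, except that $\mu_{(w,y)}=0$.

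First evaluate the seeds under the all-ones vector.

- Seed $z$ wins itself, $y$, the leaves of $y$ and its three other out-neighbors, for a total of $M+5$.
- Seed $s$ wins $M+4$ nodes, because $B$ reaches $y$ at step $3$ and $A$ needs four steps.
- Every other node can reach at most $M+4$ nodes.

Thus $z$ is the unique optimum when $\bar\mu$ is the all-ones vector.

When $z$ is played, $y$ adopts $A$ at step $1$. In the first variant, $w$ adopts $A$ at step $1$. In the second, it adopts $B$ at step $2$. In both, $(w,y)$ is wasted and its type is outside $W$. Its upper endpoint therefore stays at $1$. Every other upper endpoint also stays at $1$, since all observations equal $1$.

By induction, CUCB plays $z$ forever and earns $M+5$ per round. Under the true vector, $B$ cannot reach $y$, so $s$ earns $2M+5$.

For the last assertion, give $s$ instead $\lfloor M/\alpha\rfloor$ leaves. Then $z$ is still $\alpha$-approximate for the all-ones vector, so an $(\alpha,1)$-oracle may return it. The ratio achieved is at most $(M+5)/(M+5+\lfloor M/\alpha\rfloor)$, which tends to $\alpha/(1+\alpha)$. ∎

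## E Proof of Theorem 5.1

We use two known facts about the independence number $a$ of an $N$-vertex graph $H$.

- For every $\eta>0$, approximating $a$ within $N^{1-\eta}$ is NP-hard (Zuckerman, 2007).
- Every vertex set $U$ satisfies $\sum_{w\in U}1/(1+\deg_U w)\le a$, where $\deg_U$ is the degree in $H[U]$. This is the Caro–Wei bound (see Alon and Spencer, 2016).

### E.1 Construction

Let $H$ have vertex set $[N]$, with $N\ge2$. Fix an integer $\ell\ge2$ with $(2\ell+4)/\ell^2\le\epsilon/3$, and put $D=\ell^2$. Constants in $O(\cdot)$ depend only on $\ell$. Edges have the fixed probability $1$ unless stated otherwise, and all added paths have new internal nodes.

The *tree nodes* are the words over $[N]$ of length at most $D$. The empty word is the root. For every word $x$ of length less than $D$ and every $u\in[N]$, add:

1. nodes $z_{xu}$ and $y_{xu}$, with edges $x\to z_{xu}$ and $y_{xu}\to xu$;
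2. a $B$-seed $b_{xu}$, with an edge $b_{xu}\to z_{xu}$ of fixed probability $1/2$;
3. a *switch*, consisting of $N$ two-edge paths from $z_{xu}$ to $y_{xu}$ whose first edges have the interval $[0,1/N]$;
4. for each neighbor $w$ of $u$ in $H$, a *detour* of $4\ell-3$ edges from $y_{xu}$ to $xw$.

The new nodes added for a given $x$ form its *gadget*. A switch is *open* if one of its paths is live. Finally, give every tree node a *deadline path* of $4D+1$ edges leading to it from a new $B$-seed. Set $k=1$.

A hop from a tree node to a child has length $4$ if it is direct and $4\ell$ if it uses a detour. The graph is acyclic, has depth $O(1)$, and has $n=O(N^{D+1})$ nodes. For large $N$, all intervals have length at most $1/N\le n^{-1/(D+2)}$.

We show that the value $\mathrm{OPT}$ of (2) satisfies

$$
(a/4)^D\le\mathrm{OPT}\le O(N^{2\ell+3})\,a^D. \tag{7}
$$

### E.2 Lower Bound

Let $I$ be a maximum independent set, and seed the root. Set the uncertain edges of switch $xu$ to $1/N$ if $u\in I$, and to $0$ otherwise. A switch of the first kind is open with probability $1-(1-1/N)^N\ge1/2$.

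Fix a word in $I^D$. With probability at least $4^{-D}$, every nonempty prefix $xu$ has an open switch and a blocked edge $b_{xu}\to z_{xu}$. On this event, we claim that the prefix of length $j$ adopts $A$ at step $4j$.

Suppose this holds for $x$. The only live edge into $z_{xu}$ comes from $x$, so $A$ passes through the switch. Each detour into $xu$ starts at a node $y_{xw}$ with $w\notin I$, which is never activated. The deadline path arrives only at step $4D+1$. So $xu$ adopts $A$ four steps after $x$, proving the claim. Summing over $I^D$ gives the lower bound.

### E.3 Upper Bound

Fix any seed $s$, possibly in $S_B$, and any vector in the intervals. For a word $x$ of length less than $D$, let $U_x$ be the set of $u$ for which switch $xu$ is open. Define

$$
J_x=\{w\in U_x:\ b_{xu}\to z_{xu}\text{ is blocked for every neighbor }u\in U_x\text{ of }w\}.
$$

The sets $J_x$ depend on disjoint sets of edges, so they are independent. By the Caro–Wei bound,

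$$
\mathbb E|J_x|=\mathbb E\sum_{w\in U_x}2^{-\deg_{U_x}w}\le\mathbb E\sum_{w\in U_x}\frac1{1+\deg_{U_x}w}\le a. \tag{8}
$$

Consider a tree node that adopts $A$, and let $x_0,\dots,x_j$ be the tree nodes on its best route. Each $x_i=x_{i-1}w_i$ is a child of the preceding one. Call hop $i$ *exceptional* if $w_i\notin J_{x_{i-1}}$. We claim that at most $2\ell$ hops are exceptional.

Activation steps are distances from $\{s\}\cup S_B$. The deadline path therefore bounds the length of the route by $4\ell^2+1$, so at most $\ell$ hops use detours.

Now consider a direct hop with $i>\ell$. Its switch is open, and $\tau(x_i)\ge4i>4\ell$. If it were exceptional, some neighbor $u$ of $w_i$ would have an open switch and a live edge from $b_{x_{i-1}u}$. This would give a live path of length $4\ell$ from a seed to $x_i$, a contradiction. Thus only the detours and the first $\ell$ hops can be exceptional, as claimed.

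Given $s$, there are at most $N$ possibilities for $x_0$. There are at most $2^{D+1}$ choices of $j$ and of the set of exceptional positions. Fix these choices and sum over $w_j,\dots,w_1$ in that order. An exceptional position contributes a factor of at most $N$. By independence and (8), every other position contributes at most $a$ in expectation. Hence the expected number of tree nodes adopting $A$ is at most

$$
2^{D+1}N^{2\ell+1}a^D.
$$

Each gadget and each deadline path has $O(N^2)$ nodes. The gadget of $x$ contains an adopter of $A$ only if it contains $s$ or $x$ adopts $A$. The non-tree nodes of a deadline path include an adopter only if they include $s$. This proves the upper bound in (7).

### E.4 Completing the Reduction

By (7), the $D$-th root of an $O(n^{1-\epsilon})$-approximation of $\mathrm{OPT}$ determines $a$ within a factor

$$
O\big(N^{((1-\epsilon)(D+1)+2\ell+3)/D}\big)\le O\big(N^{1-\epsilon+(2\ell+4)/\ell^2}\big)\le O\big(N^{1-2\epsilon/3}\big).
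$$

This is at most $N^{1-\epsilon/2}$ for large $N$, which proves NP-hardness.

Finally, suppose that a polynomial-time $(n^{\epsilon-1},1/\mathrm{poly}(n))$-oracle exists. Run it polynomially many times, and estimate the reward of each returned pair to additive error $1/2$ by simulation. Since $\mathrm{OPT}\ge1$, the maximum of $1$ and these estimates is an $O(n^{1-\epsilon})$-approximation with high probability. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## F Proof of Theorem 5.2

With the uniform variables of Appendix B, put $\underline L=\{e:\xi_e\le\underline\mu_e\}\subseteq\bar L$. Each edge is attempted at most once, so the two-rate cascade is realized by letting $A$ use $\bar L$ and $B$ use $\underline L$. Let $\Gamma^*(S)$ be its set of adopters of $A$. We claim that

$$
\Gamma^*(S)=\bigcup_{\underline L\subseteq F\subseteq\bar L}\Gamma(S,F). \tag{9}
$$

Put $L^*=\underline L\cup\{(u,v)\in\bar L:u\in\Gamma^*(S)\}$. The ordinary cascade on $L^*$ agrees step by step with the two-rate cascade. Thus $\Gamma^*(S)=\Gamma(S,L^*)$, which gives one inclusion.

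For the other, suppose that $\Gamma(S,F)\setminus\Gamma^*(S)$ is nonempty. Choose a node $v$ in it that is activated earliest under $(S,F)$, and let $P$ be its best route there. By Lemma 3.1 and the choice of $v$, all earlier nodes of $P$ belong to $\Gamma^*(S)$. So $P$ is available in $L^*$.

Since $v\notin\Gamma(S,L^*)$, the best route to $v$ in $L^*$ is a $B$-route $Q$ that beats $P$. All nodes of $Q$ adopt $B$, so its edges lie in $\underline L\subseteq F$. This contradicts the optimality of $P$ in $F$, and proves (9).

Equations (1) and (9) give $\Gamma^*(S)=\bigcup_{s\in S}\Gamma^*(\{s\})$. Thus $h$ is an average of coverage functions, and is monotone and submodular. Taking $F=\{e:\xi_e\le\nu_e\}$ in (9) shows that $h(S)\ge r_S(\nu)$ for every $\nu\in\prod_ec_e$. Hence $h(S)\ge g(S)\ge r_S(\bar\mu)$.

Now assume that $\mu\in\prod_ec_e$. Fix $S'$, a node $v$, the orders and the coins. Record the outcomes of the attempts in $G_v$ in order, padded with zeros to length $|E_v|$. In both the true and the two-rate cascade, the same function of this string gives the item of $v$. The conditional mean of an attempt on $e$ is $\mu_e$ in the first cascade and an endpoint of $c_e$ in the second.

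Attempted edges are observed in every feedback model. By Lemma B.1, averaged over the orders and coins, the two probabilities that $v$ adopts $A$ therefore differ by at most $\delta_v$. Summing over the nodes reachable from $S'$ and using (3) gives

$$
h(S')\le r_{S'}(\mu)+\mathrm{err}(S').
$$

On $\mathcal N_t$, it follows that

$$
\alpha\beta\,r_{S^*}(\mu)\le\alpha\beta\,h(S^*)\le\mathbb E_t[h(S_t)]\le\mathbb E_t[r_{S_t}(\mu)+\mathrm{err}_t].
$$

Lemma C.1 now gives $\mathrm{Reg}_{\alpha\beta}(T)\le\Phi(T)$. ∎
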